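# A Direct Proof of the Linearized Policy Improvement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the performance bound of Abbasi-Yadkori, Bartlett and Wright (2016) for Linearized Policy Improvement. The proof computes one Bellman backup and sums it over time, with no lemmas and no auxiliary policy or function. It gives an exact formula for the value of the new policy, and it does not need the original assumption that rewards are independent of actions.

## 1 Introduction

In a Markov decision problem (MDP), each action influences the states that the agent will face later. A policy improvement step starts from a policy and an estimate of its value, and tries to produce a better policy. Because the estimate may be wrong, a guarantee for such a step has to weigh the gain against the estimation error.

Let the state space $\mathcal X$ and the action space $\mathcal A$ be finite. Action $a$ in state $x$ earns a real reward $r(x,a)$, and the next state is drawn from the row vector $P_{(x,a)}$. A policy $\pi$ plays $a$ in $x$ with probability $\pi(a|x)$. Write $P^\pi$ for its transition matrix and $r^\pi$ for its vector of expected one-step rewards. With discount factor $\gamma\in(0,1)$, its value is

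$$V_\pi=\sum_{t\ge0}\gamma^t(P^\pi)^t r^\pi. \tag{1}$$

Kakade and Langford (2002) guarantee improvement by mixing a small amount of a greedy policy into the current one. Linearized Policy Improvement (LPI), due to Abbasi-Yadkori, Bartlett and Wright (2016), instead reweights actions linearly in their estimated values. The main result of that paper, its Theorem 4, bounds the gain from below by a variance term plus estimation error terms. The original proof, which is the only one we know of, uses three lemmas to study a quadratic function along a family of policies and rescaled value estimates.

Our proof uses two elementary ideas, and neither is new. The first is that linear reweighting moves a mean by a multiple of the variance. This is the calculation behind the selection formulas of Fisher (1930) and Price (1970). In reinforcement learning, Ghosh et al. (2020) apply it to trajectories. The closest argument to ours is that of Štrupl et al. (2022, Theorem 4.1), who apply it in each state to show that reward-weighted regression with exact values is monotone. Asad et al. (2025) analyze a linear update of the same form as LPI, applied directly to the current policy. The second idea is to sum Bellman residuals against discounted state visits, as in the performance difference lemma of Kakade and Langford (2002). We carry out both calculations in full.

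This note makes three contributions. (1) We prove the LPI bound directly, with the same constants and for an arbitrary value estimate. (2) We show that the bound holds for action-dependent rewards. (3) We allow state-dependent step sizes, which restores a missing factor in Corollary 5 of the original paper.

### 1.1 Notation

For a function $z$ on $\mathcal X\times\mathcal A$, let $\mathbf E_\pi z$ and $\mathbf{Var}_\pi z$ be the vectors with entries

$$(\mathbf E_\pi z)(x)=\sum_a\pi(a|x)z(x,a),\qquad (\mathbf{Var}_\pi z)(x)=(\mathbf E_\pi z^2)(x)-(\mathbf E_\pi z)(x)^2 .$$

For a starting distribution $c$, the discounted state visits form the nonnegative vector

$$v_{\pi,c}^\top=c^\top\sum_{t\ge0}\gamma^t(P^\pi)^t. \tag{2}$$

## 2 Algorithm

We recall the LPI update of Abbasi-Yadkori et al. (2016). Its inputs are a policy $\tilde\pi$ and an arbitrary estimate $\widehat V\in\mathbb R^{\mathcal X}$ of $V_{\tilde\pi}$. Put $\widehat Q(x,a)=r(x,a)+\gamma P_{(x,a)}\widehat V$. The estimate is called *consistent* on the set

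$$\mathcal I=\Big\{x:\ \min_a\widehat Q(x,a)\le\widehat V(x)\le\max_a\widehat Q(x,a)\Big\}.$$

LPI first chooses a base policy $\nu$ under which the mean plus the variance of $\widehat Q$ equals $\widehat V$ on $\mathcal I$, and equals $\mathbf E_{\tilde\pi}\widehat Q$ elsewhere. That is,

$$\mathbf E_\nu\widehat Q+\mathbf{Var}_\nu\widehat Q=\widehat V+e,\qquad 
e(x)=\begin{cases}0,&x\in\mathcal I,\\ (\mathbf E_{\tilde\pi}\widehat Q)(x)-\widehat V(x),&x\notin\mathcal I.\end{cases} \tag{3}$$

Such a $\nu$ exists by the intermediate value theorem. In each state, the right side lies between $\min_a\widehat Q(x,a)$ and $\max_a\widehat Q(x,a)$. The left side is continuous in $\nu(\cdot|x)$ and takes these two values at point masses.

For a step size $s$, the output is

$$\hat\pi(a|x)=\nu(a|x)\big(1+s\Delta(x,a)\big),\qquad \Delta(x,a)=\widehat Q(x,a)-(\mathbf E_\nu\widehat Q)(x). \tag{4}$$

These weights sum to one in each state because $\mathbf E_\nu\Delta=0$. Call $s$ *admissible* if they are also nonnegative, so that $\hat\pi$ is a policy. The LPI choice $s=1/\max_{x,a}|\Delta(x,a)|$ is admissible. (If $\Delta\equiv0$, the original convention $0\times1/0=0$ gives the same policy and the same bound as any finite $s$.)

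### 2.1 Analysis

Inequality (6) below is Theorem 4 of Abbasi-Yadkori et al. (2016).

**Theorem 1.** *Let $\nu$ be any policy satisfying (3), let $s$ be admissible, and let $c$ be any starting distribution. Put $v=v_{\hat\pi,c}$ and $B=2v^\top\mathbf{Var}_\nu\widehat Q$. Then*

$$c^\top V_{\hat\pi}=c^\top\widehat V+\frac{B(s-1)}2+v^\top e. \tag{5}$$

*In particular,*

$$c^\top V_{\hat\pi}\ \ge\ c^\top V_{\tilde\pi}+c^\top(\widehat V-V_{\tilde\pi})+\frac{B(s-1)}2-\sum_{x\notin\mathcal I}v(x)\,\big|(\mathbf E_{\tilde\pi}\widehat Q)(x)-\widehat V(x)\big|. \tag{6}$$

*Proof.* Since $\mathbf E_\nu(\Delta\widehat Q)=\mathbf{Var}_\nu\widehat Q$, the definitions of $\widehat Q$, $\hat\pi$ and $\nu$ give, in that order,

$$r^{\hat\pi}+\gamma P^{\hat\pi}\widehat V\;=\;\mathbf E_{\hat\pi}\widehat Q\;=\;\mathbf E_\nu\widehat Q+s\,\mathbf{Var}_\nu\widehat Q\;=\;\widehat V+e+(s-1)\mathbf{Var}_\nu\widehat Q. \tag{7}$$

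Multiply by $v^\top$. By (1) and (2), $v^\top r^{\hat\pi}=c^\top V_{\hat\pi}$, and shifting the index in (2) gives $\gamma v^\top P^{\hat\pi}=v^\top-c^\top$. The terms $v^\top\widehat V$ cancel, leaving (5). Then (6) follows from $v^\top e\ge-\sum_{x\notin\mathcal I}v(x)|e(x)|$. $\square$

### 2.2 Choosing $s$

The variance term is a gain when $s>1$. Suppose that rewards lie in $[0,(1-\gamma)b]$ with $b<1$, as in the original paper, and that $0\le\widehat V\le b$. Then $0\le\widehat Q\le b$ and $|\Delta|\le b$, so the LPI choice satisfies $s\ge1/b>1$. If moreover $\widehat V=V_{\tilde\pi}$, then $e=0$ and the improvement is exactly $B(s-1)/2$.

The step size may also vary with the state.

**Corollary 2.** *Replace $s$ in (4) by numbers $s(x)$ for which $\hat\pi$ is a policy, and put $v=v_{\hat\pi,c}$. Then*

$$c^\top V_{\hat\pi}=c^\top\widehat V+\sum_x v(x)\,(s(x)-1)\,(\mathbf{Var}_\nu\widehat Q)(x)+v^\top e .$$

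*Proof.* Entry $x$ of (7) holds with $s(x)$ in place of $s$. Multiply by $v^\top$ as before. $\square$

Corollary 5 of Abbasi-Yadkori et al. (2016) uses step $1$ on the set $\mathcal B$ of states where step $s$ violates positivity, and step $s$ elsewhere. For that choice, the sum above equals

$$\frac{B(s-1)}2-(s-1)\sum_{x\in\mathcal B}v(x)(\mathbf{Var}_\nu\widehat Q)(x).$$

The printed corollary lacks the second factor $s-1$, and the following example shows that it is needed. Start in a state $x_0$ whose two actions lead to absorbing states $x_+$ and $x_-$. Let $\gamma=1/2$, with reward $2/5$ in $x_+$ and $0$ elsewhere. Let $\tilde\pi$ move to $x_+$ with probability $3/5$, and take $\widehat V=V_{\tilde\pi}$. Then $\widehat Q(x_0,\cdot)=(2/5,0)$, and the uniform $\nu$ satisfies (3) because $1/5+1/25=6/25$. For $s=6$ we have $\mathcal B=\{x_0\}$ and $\hat\pi(\cdot|x_0)=\tilde\pi(\cdot|x_0)$. The gain is zero, whereas the printed bound is $5/25-1/25=4/25$. The omission does not affect their Theorem 4.

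### 2.3 Comparison with the Original Proof

The original argument introduces the policies $\pi_w=\nu(1+w\Delta)$, rescales the estimate to $w\widehat V$, and studies

$$h(w)=w\,c^\top\widehat V+v^\top\big(r^{\pi_w}+\gamma wP^{\pi_w}\widehat V-w\widehat V\big).$$

One lemma, proved in an appendix, expands $h$ as a quadratic with leading coefficient $B/2$. A second, the Kakade–Langford identity, evaluates $h(s)$. A third, about the intermediate policy $\pi_1$, is used to bound $h(1)$. A separate evaluation shows that $h(0)=h(s)$. This determines the linear coefficient, and hence $h(s)-h(1)$. For action-independent rewards, (5) is implicit in that calculation.

Those steps amount to showing that

$$h(w)=c^\top V_{\hat\pi}+\tfrac B2\,w\,(w-s)$$

and then setting $w=1$. The factor $w$ comes only from rescaling $\widehat V$. Without the rescaling, the backup is affine in the step size, and (7) evaluates it at $s$ directly. The family $\pi_w$, the function $h$, its expansion and its three evaluations can therefore all be dropped. What remains is one variance calculation, which the original also performs (for $\pi_1$), and the index shift that underlies the Kakade–Langford identity.

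The detour also explains the original restriction on rewards. The equality $h(0)=h(s)$ says that $v^\top r^\nu=v^\top r^{\hat\pi}$, which can fail when rewards depend on actions. Our proof never uses it.

## 3 Conclusions

The LPI guarantee is the discounted sum of the one-step identity (7). Proving it this way requires no outside result, covers action-dependent rewards and state-dependent steps, and shows that the only slack in the bound is the replacement of $e$ by $-|e|$.

## References

- Y. Abbasi-Yadkori, P. L. Bartlett, and S. J. Wright. A fast and reliable policy improvement algorithm. In *AISTATS*, PMLR 51:1338–1346, 2016.
- R. Asad, R. Babanezhad, I. Laradji, N. Le Roux, and S. Vaswani. Fast convergence of softmax policy mirror ascent. In *AISTATS*, 2025. arXiv:2411.12042.
- R. A. Fisher. *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.
- D. Ghosh, M. C. Machado, and N. Le Roux. An operator view of policy gradient methods. In *NeurIPS*, 2020. arXiv:2006.11266.
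- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.
- G. R. Price. Selection and covariance. *Nature*, 227:520–521, 1970.
- M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber. Reward-weighted regression converges to a global optimum. In *AAAI*, 2022. arXiv:2107.09088.
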